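# Pairwise Penalties for Synthetic Controls with Nonlinear Outcomes: Log-Concave Shocks and the Manhattan Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalised synthetic control estimators charge each control unit for its distance from the treated unit, in order to reduce the bias caused by nonlinearity. When the outcome is an unknown monotonic function of a factor index plus a shock, these distances contain heteroskedastic noise, and the nearest units need not be the most similar ones. We determine exactly when the penalty works nevertheless. Let the charge be the $p$-th power of an $L_r$ distance, with $0\le p\le r$. The estimator can be tuned to be asymptotically unbiased under every link if and only if the shock density is log-concave, $p=r$, and either the weights are non-negative or $r=1$. Under these conditions one tuning rule works for every relative growth rate of the two dimensions of the panel. With normal shocks, the estimator of Abadie and L'Hour (2021) is therefore robust to the link, whereas the nonlinear synthetic control estimator of Tian (2023) can be biased for all values of its tuning parameters. Replacing its Euclidean distance by the Manhattan distance repairs it.

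## 1 Introduction

The synthetic control method (Abadie et al., 2010) predicts the untreated outcome of a treated unit by a weighted average of control units that tracks it before the treatment. Its usual justification is a linear factor model. Tian (2023) studies the case where the factor index and the transitory shock pass through an unknown monotonic link. He gives an unbiasedness theorem for an exact fit on the nearest neighbours, in which the number of control units $J$ grows more than exponentially in the number of pretreatment periods $T_0$. For use in practice he proposes a different estimator. It allows negative weights, penalises each weight in proportion to the Euclidean distance from the treated unit, and adds a ridge penalty. That estimator is supported by simulations but is not covered by the theorem.

This paper asks whether a pairwise penalty does find the control units with the right unobserved predictors, in a panel that is not exponentially wide. There is good reason to doubt it. A nonlinear link makes the variance of the outcome depend on the predictors, and the Euclidean distance then favours quiet units over similar ones (Feng, 2023; Deaner et al., 2026).

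We first show that the penalty can succeed even though the nearest neighbours are the wrong units. Among weights that fit the treated unit, any part of the expected distance that is affine in the mean outcome is the same for all candidates. What matters is whether the expected distance is *convex* in the mean outcome, not where it is minimised. Log-concave shocks give this convexity under every link. The weights then concentrate on units with the right predictors, at an explicit rate.

We then show that the conditions are necessary. Robustness to the link is lost if a root is taken of the average discrepancy, or if the shock density is not log-concave. It is also lost if negative weights are combined with any $L_r$ distance other than the Manhattan distance. In long panels these failures hold simultaneously for all tuning parameters, so cross-validation cannot remove them. The two results classify a family that contains the estimators of Abadie et al. (2010), Abadie and L'Hour (2021) and Tian (2023), and a version of the estimator of Doudchenko and Imbens (2016).

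The closest earlier idea is that of Abadie and L'Hour (2021), who show that a vanishing squared-distance penalty selects, among perfect fits, a Delaunay simplex in the space of observed predictors. Kellogg et al. (2021) and Engelbrektson (2021) also use pairwise discrepancies against interpolation bias. Our question concerns closeness in predictors that are seen only through noisy outcomes. For such predictors, Feng (2023) and Deaner et al. (2026) handle heteroskedasticity by switching to the pseudo-distance of Zhang et al. (2017), in factor models more general than ours. Their results do not concern penalised synthetic controls.

We borrow two further ingredients. The dilution of the weights in large panels is due to Ferman (2021). The convexity in Lemma 1 is of a kind that is classical in total positivity (Karlin, 1968; see also Balázs and Seppäläinen, 2007). To our knowledge, its role in synthetic control and both directions of the classification are new.

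Section 2 defines the estimators and works through an example. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Synthetic Controls with Pairwise Penalties

### 2.1 Overview

There are $N=J+1$ units and $T$ periods. Unit 1 is treated after period $T_0$, and the others are never treated. The treatment effect is $\tau_{1t}=Y_{1t}-Y^0_{1t}$ for $t>T_0$, where $Y^0_{it}$ is the untreated potential outcome. As in the applications of Tian (2023), we match on all pretreatment outcomes, and we absorb any observed predictors into the vector $\mu_i\in\mathbb R^f$.

**Assumption 1.** $Y^0_{it}=F(m_{it}+\varepsilon_{it})$, where $m_{it}=\delta_t+\mu_i'\lambda_t$. The link $F$ is continuously differentiable, $F'>0$, and $|F(u)|+F'(u)\le C(1+|u|)^d$ for some $C$ and $d\ge0$.

We call the link *bounded* if $d=0$.

**Assumption 2.** The shocks $\varepsilon_{it}$ are i.i.d. and independent of the predictors, with a continuous and positive density $\phi$ on $\mathbb R$.

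**Assumption 3.**

1. $\mu_1$ is fixed. $\mu_2,\dots,\mu_N$ are i.i.d. with a density $\pi$ that has bounded support, and is bounded above and away from zero near $\mu_1$.
2. The coefficients $(\delta_t,\lambda_t)$ are non-random and uniformly bounded, and may depend on $T_0$. The smallest eigenvalue of $T_0^{-1}\sum_{t\le T_0}\lambda_t\lambda_t'$ is bounded away from zero, and $T-T_0$ is fixed.

**Remark 1.** We call a specification that satisfies Assumption 3 a *design*. As in Abadie et al. (2010) and Tian (2023), the posttreatment coefficients need not resemble the pretreatment ones. This is why a good pretreatment fit is not enough under a nonlinear link.

Let $Y_i=(Y_{i1},\dots,Y_{iT_0})'$ and $\|x\|_r=(T_0^{-1}\sum_{t\le T_0}|x_t|^r)^{1/r}$. Sums over $j$ run over the control units. The set of admissible weights $\mathcal W$ is one of

$$\mathcal W_\pm=\Big\{w:\sum_jw_j=1\Big\},\qquad \mathcal W_+=\{w\in\mathcal W_\pm:w\ge0\}.$$

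For $r\ge1$, $0\le p\le r$ and tuning parameters $a,b\ge0$, let $\hat w$ be any minimiser over $\mathcal W$ of

$$L(w)=\Big\|Y_1-\sum_jw_jY_j\Big\|_2^2+a\sum_j|w_j|\,\|Y_1-Y_j\|_r^p+b\sum_jw_j^2.\tag{1}$$

Ties are broken using pretreatment data only. The estimator is $\hat\tau_{1t}=Y_{1t}-\sum_j\hat w_jY_{jt}$. Up to the scaling of $a$ and $b$, the family includes the following.

| Estimator | Weights | Penalty |
|---|---|---|
| Abadie et al. (2010) | $\mathcal W_+$ | $p=0$, $b=0$ |
| Doudchenko and Imbens (2016), with adding-up and no intercept | $\mathcal W_\pm$ | $p=0$ |
| Abadie and L'Hour (2021) | $\mathcal W_+$ | $r=2$, $p=2$, $b=0$ |
| Tian (2023) | $\mathcal W_\pm$ | $r=2$, $p=1$ |

Write $G(m)=\mathbb EF(m+\varepsilon)$ and

$$B_t(w)=\sum_jw_jG(m_{jt})-G(m_{1t}).$$

For weights computed from pretreatment data, $-B_t(\hat w)$ is the bias of $\hat\tau_{1t}$ conditional on those data and the predictors. We call the estimator *asymptotically unbiased* if $\max_{t>T_0}|B_t(\hat w)|\to0$ in probability.

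### 2.2 Discussion

A limiting example with a step link shows the forces at work. In each period the outcome of the treated unit is 2 with probability 0.05, and 0 otherwise. There are many control units of each of four types. *Twins* have the same distribution as the treated unit, with independent shocks. Types A, B and C always have outcomes 0, 2 and $-1$, respectively.

The nearest neighbours are not the twins. The limiting squared Euclidean distance to a twin is 0.38, while that to type A is 0.20. The first term of (1) rules out type A on its own, because its mean is wrong. Table 1 lists three synthetic controls that do have the correct mean of 0.1.

**Table 1.** Limit of $\sum_j|w_j|\,\|Y_1-Y_j\|_r^p$

| Synthetic control | Euclidean ($r=2$, $p=1$) | Squared Euclidean ($r=p=2$) | Manhattan ($r=p=1$) |
|---|---|---|---|
| Average of twins | 0.616 | 0.38 | 0.19 |
| 0.95A + 0.05B | 0.522 | 0.38 | 0.19 |
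| 1.1A − 0.1C | 0.610 | 0.36 | 0.22 |

The Euclidean penalty ranks the twins last. The squared penalty prefers the extrapolation in the third row, unless negative weights are forbidden. The Manhattan penalty prefers neither alternative to the twins.

The ties between the first two rows arise because the treated outcome is binary. Under a strictly increasing link with log-concave shocks, such comparisons always go in favour of the twins. Under any other shock density, some link makes them go the other way.

## 3 Pairwise Penalties with Nonlinearity

The following theorem is our main result.

**Theorem 1.** *Fix $r\ge1$, $0\le p\le r$, $\mathcal W\in\{\mathcal W_+,\mathcal W_\pm\}$ and a density $\phi$ as in Assumption 2. The following statements are equivalent.*

*(i) $\phi$ is log-concave, $p=r$, and either $\mathcal W=\mathcal W_+$ or $r=1$.*

*(ii) With $a=1/\log\min(J,T_0)$ and $b=JT_0^{-1/3}$, the estimator is asymptotically unbiased for every bounded link and every design, whenever $J,T_0\to\infty$.*

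*(iii) For every bounded link and every design, the estimator is asymptotically unbiased along some sequence $J,T_0\to\infty$ with $J^2\log J/T_0\to0$, for some choice of $(a,b)$. This choice may depend on all the data and on the true model.*

**Remark 2.** Normal, logistic, Laplace and Gumbel densities are log-concave, and Student's $t$ densities are not. Under log-concavity, the penalty of Abadie and L'Hour (2021) satisfies (i). Tian (2023) departs from it by allowing negative weights, by leaving the distance unsquared, and by adding a ridge term. Each of the first two changes destroys robustness on its own. The ridge term is what lets (ii) hold with no restriction on the relative sizes of $J$ and $T_0$.

**Remark 3.** Among unsquared $L_r$ distances, only the Manhattan distance satisfies (i). It is also the only penalty in the family that does so with negative weights. Using it in the method of Tian (2023) changes only the constants that multiply $|w_j|$, so the computation is the same.

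The next theorem gives sufficiency with a rate, and covers unbounded links. Let $w_j^\pm=\max(\pm w_j,0)$, let $|\cdot|$ be the ordinary Euclidean norm, and put

$$\eta=\frac{(\log J)^{1/2+d\max(2,r)}}{\sqrt{T_0}},\qquad R=a+\frac1a\left[\Big(\frac{1+b}{J}\Big)^{4/(4+f)}+\eta\right].\tag{2}$$

**Theorem 2.** *Suppose that Assumptions 1–3 and condition (i) hold. Let $J,T_0\to\infty$, with non-random $a>0$ and $b\ge0$ such that $R\to0$. Then*

$$\sum_j|\hat w_j|\,|\mu_j-\mu_1|^2+\sum_j\hat w_j^-+|\hat w|+\max_{t\le T}|B_t(\hat w)|=O_p(R).\tag{3}$$

*For each posttreatment period, $\sum_j\hat w_jY_{jt}=G(m_{1t})+O_p(R)$. For $\alpha\in(0,1)$, the set*

$$\Big\{\tau:\ \frac\alpha2\le\sum_j\hat w_j\mathbf 1(Y_{jt}\le Y_{1t}-\tau)\le1-\frac\alpha2\Big\}\tag{4}$$

*contains $\tau_{1t}$ with probability tending to $1-\alpha$. If $b\sqrt{T_0}/J\to\infty$, the theorem holds with $\eta$ deleted from $R$.*

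**Remark 4.** Take a bounded link, $b=0$, $\log J=o(T_0)$ and $a=J^{-2/(4+f)}+\eta^{1/2}$. The rate is then

$$J^{-2/(4+f)}+(\log J/T_0)^{1/4}.$$

This covers the estimator of Abadie and L'Hour (2021) without modification, and $J$ may diverge arbitrarily slowly. The first term is the rate of Stone (1980) for a twice differentiable regression on $f$ observed predictors. We do not claim that the rate is minimax in the present model. With non-negative weights $B_t$ is bounded, so we also have $\mathbb E(\hat\tau_{1t}-\tau_{1t})\to0$.

**Remark 5.** The condition $R\to0$ requires $a\to0$, however nonlinear the link is. The penalty is used to choose among good fits. A large $a$ would instead move the weights to the nearest neighbours, which Section 2.2 shows can be the wrong units.

The last theorem gives necessity.

**Theorem 3.** *Suppose that Assumption 2 holds and condition (i) fails. Then there are a bounded link, a design with $f=1$ and two posttreatment periods, and a constant $\kappa>0$ with the following property. Let $J,T_0\to\infty$ with $\eta=\sqrt{\log J/T_0}\to0$, and let $\xi$ be any sequence with $\xi/\eta\to\infty$. With probability tending to one,*

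$$\max_{t>T_0}|B_t(\hat w)|\ge\kappa$$

*simultaneously for all $(a,b)$ such that*

$$a\,\mathbf 1(p>0)+(1+b)/J\ge\xi.\tag{5}$$

*In particular, if $J^2\log J/T_0\to0$, the bound holds simultaneously for all $a,b\ge0$.*

*If the shocks are normal, the conclusion also holds, with a different $\kappa>0$, for finitely many posttreatment periods whose coefficients lie in any prescribed neighbourhood of the constant pretreatment coefficients.*

**Remark 6.** The link in Theorem 3 is built from at most two logistic curves. For the estimator of Tian (2023), a single sufficiently steep logistic curve is enough, whatever the shock density. This is a worst-case statement. It does not conflict with his simulations, which use a linear or quadratic link and draw the pretreatment and posttreatment coefficients from the same distribution.

## 4 Conclusion

A pairwise penalty can remove the bias from an unknown monotonic link without an exponentially large pool of control units. Within the family (1), it does so for every link exactly when the shocks are log-concave, the discrepancy is additive over periods, and negative weights are either excluded or priced by the Manhattan distance.

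The classification leaves out powers $p>r$ and serially dependent shocks. In wide panels, Theorem 3 also makes no claim about penalties so small that (5) fails, where sampling noise can be as large as the penalty.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $J,T_0,a,b$ or $w$. Throughout, either the link is bounded or $\phi$ is log-concave. In the second case $\phi$ has exponentially decaying tails, so all the moments below exist.

Let $I$ be a compact interval containing all possible values of $m_{it}$. Write $\langle x,y\rangle=T_0^{-1}\sum_{t\le T_0}x_ty_t$ and $|w|_1=\sum_j|w_j|$. For independent shocks $\varepsilon,\varepsilon'$, define

$$D(z,m)=\mathbb E|F(z+\varepsilon)-F(m+\varepsilon')|^r,\qquad V(m)=\operatorname{Var}F(m+\varepsilon).$$

Both functions are continuous and positive. Hence the averages

$$D_i=\frac1{T_0}\sum_{t\le T_0}D(m_{1t},m_{it}),\qquad v_i=\frac1{T_0}\sum_{t\le T_0}V(m_{it})$$

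lie in $[c,C]$. With $\Delta(w)=(B_t(w))_{t\le T_0}$, the population version of (1) is

$$\bar L(w)=v_1+\|\Delta(w)\|_2^2+a\sum_j|w_j|D_j^{p/r}+\sum_j(b+v_j)w_j^2.$$

**Lemma 1.** *Let $\phi$ be log-concave. Then $G$ is twice continuously differentiable and $G'>0$. There is a continuous function $\rho$ such that $A(z,m)=D(z,z)+\rho(z)[G(m)-G(z)]$ satisfies*

$$c(m-z)^2\le D(z,m)-A(z,m)\le C(m-z)^2,\qquad z,m\in I.\tag{6}$$

*If $r=1$, then also $D(z,m)+A(z,m)\ge c$ on $I\times I$.*

*Proof.* Let $\psi$ be the right derivative of $-\log\phi$. It is non-decreasing, and it is not constant because $\phi$ is integrable. The density is locally absolutely continuous, with $\phi'=-\psi\phi$ almost everywhere. Since $\phi$ is unimodal with exponential tails, $|\phi'|$ integrates every polynomial. For continuous $h$ of polynomial growth, Fubini's theorem therefore gives

$$\frac{d}{dm}\int h(u)\phi(u-m)\,du=\int h(m+x)\psi(x)\phi(x)\,dx,\tag{7}$$

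and the right side is continuous in $m$. As $G'(m)=\int F'(u)\phi(u-m)\,du$, the first claim follows.

Let $k_z(y)=\mathbb E|y-F(z+\varepsilon)|^r$, and put

$$h_z(u)=k_z'(F(u))=r\,\mathbb E\big[\operatorname{sgn}(u-z-\varepsilon)\,|F(u)-F(z+\varepsilon)|^{r-1}\big].$$

For $r=1$ this is $2\Pr(z+\varepsilon\le u)-1$. For every $r\ge1$ it is jointly continuous and strictly increasing in $u$. It has polynomial growth in $u$, uniformly over $z\in I$.

Let $\mathbb E_m$ refer to a variable $U$ with the positive density $F'(u)\phi(u-m)/G'(m)$. Since $D(z,m)=\mathbb Ek_z(F(m+\varepsilon))$, the slope of $D$ with respect to the mean outcome is

$$s(z,m)=\frac{\partial_mD(z,m)}{G'(m)}=\mathbb E_mh_z(U).$$

Applying (7) to the numerator and the denominator,

$$\partial_ms(z,m)=\operatorname{Cov}_m\big(h_z(U),\psi(U-m)\big).$$

The first argument is strictly increasing in $U$, and the second is non-decreasing and not almost surely constant. The covariance is therefore positive. It is continuous in $(z,m)$ by dominated convergence in (7), so it lies in $[c,C]$ on $I\times I$. With $\rho(z)=s(z,z)$,

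$$D(z,m)-A(z,m)=\int_z^m[s(z,x)-s(z,z)]\,G'(x)\,dx,$$

which gives (6).

If $r=1$, then $|\rho|\le1$, and $D(z,m)\ge|G(m)-G(z)|$ by Jensen's inequality. Hence $D(z,m)+A(z,m)\ge D(z,z)\ge c$. ∎

**Lemma 2.** *(a) There is a random variable $\hat\eta=O_p(\eta)$ such that $|L(w)-\bar L(w)|\le CK^2(1+a)\hat\eta$ for all $a,b\ge0$, all $K\ge1$ and all $w$ with $|w|_1\le K$.*

*(b) If $p=r$ and $a\le1$, there is a random variable $\zeta=O_p(T_0^{-1/2})$ such that $|L(w)-\bar L(w)|\le\zeta J|w|^2$ on $\mathcal W_\pm$.*

*Proof.* Condition on the predictors. Let $Z_{ik}=\langle Y_i,Y_k\rangle-\mathbb E\langle Y_i,Y_k\rangle$ and $Z_j=\|Y_1-Y_j\|_r^r-D_j$. Independence across units gives

$$L(w)-\bar L(w)=Z_{11}-2\sum_jw_jZ_{1j}+\sum_{j,k\ge2}w_jw_kZ_{jk}+a\sum_j|w_j|\big[(D_j+Z_j)^{p/r}-D_j^{p/r}\big].\tag{8}$$

The last bracket is at most $C|Z_j|$ in absolute value, because $D_j\ge c$ and $|x^\theta-1|\le|x-1|$ for $x\ge0$ and $\theta\in[0,1]$.

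Put $\nu=d\max(2,r)$. Each $Z$ is an average of $T_0$ independent centred variables whose $L^q$ norms are at most $Cq^\nu$ for all $q\ge2$. For independent centred variables,

$$\Big\|\sum_tX_t\Big\|_{L^q}^2\le(q-1)\sum_t\|X_t\|_{L^q}^2$$

(Rio, 2009). Thus each $Z$ has $L^q$ norm at most $Cq^{\nu+1/2}T_0^{-1/2}$.

Let $\hat\eta$ be the largest of the $|Z|$, of which there are at most $2N^2$. Taking $q=2+\log N$,

$$\mathbb E\hat\eta\le C(2N^2)^{1/q}q^{\nu+1/2}T_0^{-1/2}\le C\eta.$$

Together with (8), this proves (a).

For (b), adding-up implies $1\le\sqrt J|w|$. By the Cauchy–Schwarz inequality, each of the four terms in (8) is then at most $2J|w|^2$ times the root mean square of the $Z$ variables in that term. Each root mean square is $O_p(T_0^{-1/2})$ by the bound with $q=2$. ∎

**Proof of Theorem 2.** Since $R\to0$, we may assume $a\le1$. Define

$$S(w)=\sum_j|w_j|\,|\mu_j-\mu_1|^2+\sum_jw_j^-,\qquad \Psi(w)=\|\Delta(w)\|_2^2+aS(w)+(1+b)|w|^2.$$

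*Step 1: the population criterion.* Let $A_j=T_0^{-1}\sum_{t\le T_0}A(m_{1t},m_{jt})$ and $\boldsymbol\rho=(\rho(m_{1t}))_{t\le T_0}$. Adding-up gives $\sum_jw_jA_j=D_1+\langle\boldsymbol\rho,\Delta(w)\rangle$, so

$$\sum_j|w_j|D_j=D_1+\langle\boldsymbol\rho,\Delta(w)\rangle+\sum_jw_j^+(D_j-A_j)+\sum_jw_j^-(D_j+A_j).$$

By (6) and Assumption 3, $D_j-A_j$ lies between $c|\mu_j-\mu_1|^2$ and $C|\mu_j-\mu_1|^2$. Under condition (i), negative weights occur only if $r=1$, and then $D_j+A_j\in[c,C]$. As the predictors are bounded, the last two sums together lie between $cS(w)$ and $CS(w)$. Also $|a\langle\boldsymbol\rho,\Delta\rangle|\le\frac12\|\Delta\|_2^2+Ca^2$. Hence, on $\mathcal W$,

$$c\Psi(w)-Ca^2\le\bar L(w)-v_1-aD_1\le C\Psi(w)+Ca^2.\tag{9}$$

*Step 2: the bias.* Let $\bar\mu(w)=\sum_jw_j(\mu_j-\mu_1)$. A second-order Taylor expansion of $G$ gives

$$|B_t(w)-G'(m_{1t})\lambda_t'\bar\mu(w)|\le CS(w),\qquad t\le T.\tag{10}$$

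Take the norm $\|\cdot\|_2$ over the pretreatment periods. Since $G'\ge c$ on $I$, the eigenvalue condition yields $|\bar\mu(w)|\le C(\|\Delta(w)\|_2+S(w))$. Substituting in (10),

$$\max_{t\le T}|B_t(w)|\le C\big(\|\Delta(w)\|_2+S(w)\big).\tag{11}$$

*Step 3: comparison weights.* Let $\sigma=((1+b)/J)^{1/(4+f)}$. Then $\sigma^4\le aR\to0$ and $J\sigma^f=(1+b)\sigma^{-4}\to\infty$. Put $u_j=\mathbf 1(|\mu_j-\mu_1|\le\sigma)/\pi(\mu_j)$. For small $\sigma$,

$$\mathbb Eu_j=c_f\sigma^f,\qquad \mathbb Eu_j^2\le C\sigma^f,\qquad \mathbb E[u_j(\mu_j-\mu_1)]=0,$$

where $c_f$ is the volume of the unit ball. By Chebyshev's inequality, $\sum_ju_j/(J\sigma^f)\to c_f$ in probability. So $w^0_j=u_j/\sum_ku_k$ defines an element of $\mathcal W_+$ with probability tending to one. It satisfies $S(w^0)\le\sigma^2$, and by Markov's inequality,

$$(1+b)|w^0|^2=O_p\Big(\frac{1+b}{J\sigma^f}\Big)=O_p(\sigma^4),\qquad |\bar\mu(w^0)|^2=O_p\Big(\frac{\sigma^2}{J\sigma^f}\Big)=O_p(\sigma^6).$$

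Now (10) gives $\|\Delta(w^0)\|_2=O_p(\sigma^2)$. Therefore $\Psi(w^0)=O_p(\sigma^4+a\sigma^2)=O_p(aR)$.

*Step 4: the minimiser.* Let

$$\mathcal E=\{w\in\mathcal W:|w|_1\le3,\ L(w)\le L(w^0)\}.$$

By (9) and Lemma 2(a),

$$\sup_{w\in\mathcal E}\Psi(w)\le C\big(\Psi(w^0)+a^2+\hat\eta\big)=O_p(aR).\tag{12}$$

If $b\sqrt{T_0}/J\to\infty$, Lemma 2(b) instead gives $|L-\bar L|\le(\zeta J/b)\Psi$, with $\zeta J/b=o_p(1)$. This error is absorbed into the constants in (9). Then (12) holds with probability tending to one without $\hat\eta$, and hence with $\eta$ deleted from $R$.

Suppose that $|\hat w|_1>3$. Since $L$ is convex, the segment from $w^0$ to $\hat w$ contains a point $w\in\mathcal E$ with $|w|_1=3$. That point has $\sum_jw_j^-=1$, so $\Psi(w)\ge a$. By (12) and $R\to0$, this has probability tending to zero.

Hence $\Psi(\hat w)=O_p(aR)$. It follows that $S(\hat w)=O_p(R)$, and that $\|\Delta(\hat w)\|_2$ and $|\hat w|$ are $O_p(\sqrt{aR})=O_p(R)$. With (11), this proves (3).

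*Step 5: prediction and coverage.* Fix a posttreatment period $t$. Given the predictors and the pretreatment data, $\sum_j\hat w_jY_{jt}$ has mean $G(m_{1t})+B_t(\hat w)$ and variance at most $C|\hat w|^2$. This gives the second claim.

Let $\Phi$ be the distribution function of the shocks, which is Lipschitz. Condition also on $\varepsilon_{1t}$. The statistic $\sum_j\hat w_j\mathbf 1(Y_{jt}\le Y^0_{1t})$ has variance at most $|\hat w|^2$ and mean $\sum_j\hat w_j\Phi(\varepsilon_{1t}+m_{1t}-m_{jt})$. The mean differs from $\Phi(\varepsilon_{1t})$ by at most

$$C\sum_j|\hat w_j|\,|\mu_j-\mu_1|\le C\big(|\hat w|_1S(\hat w)\big)^{1/2}=o_p(1).$$

So the statistic equals $\Phi(\varepsilon_{1t})+o_p(1)$. Since $\Phi(\varepsilon_{1t})$ is uniform on $[0,1]$, the set (4) has limiting coverage $1-\alpha$. ∎

The next lemma finds a combination of two types that matches the treated unit's mean at a smaller penalty than its twins.

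**Lemma 3.** *Suppose that $p>0$ and condition (i) fails. There are a bounded link and real numbers $x<y$ and $z$ with the following property. Define $\omega$ by $G(z)=(1-\omega)G(x)+\omega G(y)$, and let $Q(m)=D(z,m)^{p/r}$. Then*

$$|1-\omega|\,Q(x)+|\omega|\,Q(y)<Q(z),\tag{13}$$

*and $0<\omega<1$ if $\mathcal W=\mathcal W_+$.*

*Proof.* It is enough to find a non-constant, non-decreasing step function $F$ with at most two jumps that has this property. Indeed, replace each step $\mathbf 1(u>u_0)$ by $(1+e^{-n(u-u_0)})^{-1}$. This gives a bounded link. By bounded convergence, $G$ and $Q$ converge at $x,y,z$ as $n\to\infty$, so the strict inequalities persist for large $n$.

Condition (i) can fail in three ways.

*Case 1: $p<r$.* Take $F(u)=\mathbf 1(u>0)$, and choose $z$ with $G(z)=1/4$. Then $D(z,m)=1/4+G(m)/2$, so $Q$ is a strictly concave function of $G$. Any $x<z<y$ satisfies (13), with $0<\omega<1$.

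*Case 2: $p=r$ and $\phi$ is not log-concave.* For $h>0$, take $F(u)=\mathbf 1(u>0)+\mathbf 1(u>h)$, and let $H(m)=\Pr(m+\varepsilon>h)$. Then

$$\frac{H'(m)}{G'(m)}=\frac{\phi(h-m)}{\phi(-m)+\phi(h-m)}.$$

If $H$ is a convex function of $G$, then $\phi(u+h)/\phi(u)$ is non-increasing in $u$, and so $\phi(u+h)\phi(u-h)\le\phi(u)^2$ for all $u$. If this held for every $h$, the continuous function $\log\phi$ would be midpoint concave, and hence concave. So for some $h$ there are $x<z<y$ with

$$H(z)>(1-\omega)H(x)+\omega H(y).$$

Let $k(n)=\mathbb E|n-F(z+\varepsilon)|^r$. Since $F$ takes only the values $0,1,2$,

$$Q(m)=k(0)+[k(1)-k(0)]\,G(m)+[k(0)-2k(1)+k(2)]\,H(m).$$

By convexity of $|\cdot|^r$, the coefficient on $H$ is at least $2\Pr(F(z+\varepsilon)=1)>0$. This gives (13), with $0<\omega<1$.

*Case 3: $p=r>1$ and $\mathcal W=\mathcal W_\pm$.* Take

$$F(u)=-1+\mathbf 1(u>-M)+2\cdot\mathbf 1(u>0),\qquad x=-2M,\qquad y=-M/2,$$

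and choose $z$ with $\Pr(z+\varepsilon>0)=\theta\in(0,1)$. As $M\to\infty$, the outcomes at $x$, $y$ and $z$ converge almost surely to $-1$, $0$ and $2\cdot\mathbf 1(z+\varepsilon>0)$. So $\omega\to1+2\theta$, and the two sides of (13) tend to

$$2\theta(1-\theta+3^r\theta)+(1+2\theta)2^r\theta\qquad\text{and}\qquad2^{r+1}\theta(1-\theta).$$

After division by $\theta$, these tend to $2+2^r$ and $2^{r+1}$ as $\theta\to0$. The first is smaller because $r>1$. Choose $\theta$ small and then $M$ large. ∎

**Proof of Theorem 3.** Suppose first that $p>0$, and take the link and the points from Lemma 3. Let $\mu_1=z$, and let the $\mu_j$ be uniform on a compact interval $\mathbb H$ that has $x,y,z$ in its interior. Set $(\delta_t,\lambda_t)=(0,1)$ for $t\le T_0$, so that $D_j^{p/r}=Q(\mu_j)$. The posttreatment coefficients do not enter $L$ and will be chosen last. Put $\beta=(1+b)/J$. Every statement below holds on an event that does not depend on $(a,b)$ and has probability tending to one.

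*Step 1: comparison weights.* Fix small disjoint intervals around $x$ and $y$. Each contains at least $cJ$ control units. Give equal weights to the units within each interval, and zero weight to all others. Choose the two totals so that they sum to one and $\sum_jw_j^0G(\mu_j)=G(z)$.

The totals are arbitrarily close to $1-\omega$ and $\omega$ if the intervals are small enough. By continuity and (13), there are constants $\gamma\in(0,1)$ and $C_0$ such that $w^0\in\mathcal W$ and

$$\Delta(w^0)=0,\qquad J|w^0|^2\le C_0,\qquad\sum_j|w_j^0|Q(\mu_j)\le Q(z)-2\gamma.$$

Hence $\bar L(w^0)-v_1\le a(Q(z)-2\gamma)+C\beta$.

*Step 2: a dichotomy.* Fix $K>\sqrt{C_0}$, so that $|w^0|_1<K$. Under (5),

$$\frac{(1+a)\hat\eta}{a+\beta}\le\frac{\hat\eta}{\xi}+\hat\eta=o_p(1).$$

By Lemma 2(a), $|L(w)-\bar L(w)|\le\gamma(a+\beta)/2$ whenever $|w|_1\le K$. Any such $w$ with $L(w)\le L(w^0)$ therefore satisfies

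$$a\sum_j|w_j|Q(\mu_j)+c\beta J|w|^2\le a(Q(z)-\gamma)+(C+1)\beta.$$

Put $C_1=(C+1)/c$, which does not depend on $K$. It follows that

$$\sum_j|w_j|Q(\mu_j)\le Q(z)-\gamma\qquad\text{or}\qquad J|w|^2\le C_1.\tag{14}$$

When $a=0$, the second alternative holds.

Either alternative gives $|w|_1\le K_0=\max\{Q(z)/\min_{\mathbb H}Q,\sqrt{C_1}\}$. Choose $K>\max\{K_0,\sqrt{C_0}\}$. If $|\hat w|_1>K$, convexity would give a point between $w^0$ and $\hat w$ with $|w|_1=K$ and $L(w)\le L(w^0)$, which is impossible. So $|\hat w|_1\le K$, and $\hat w$ satisfies (14).

If $p=0$, take a logistic link and any $x<z<y$. The construction in Step 1 gives $w^0\ge0$ with $\Delta(w^0)=0$ and $J|w^0|^2\le C_0$. Since $|\hat w|_1\ge1=|w^0|_1$, the inequality $L(\hat w)\le L(w^0)$ remains true when $a$ is replaced by zero in $L$. That inequality is the only property of $\hat w$ used above. So again $|\hat w|_1\le K$, and the second alternative in (14) holds.

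*Step 3: the twins do not receive all the weight.* For $\sigma>0$, let $\mathcal N=\{j:|\mu_j-z|<2\sigma\}$. Under the two alternatives in (14), $\sum_{j\in\mathcal N}|\hat w_j|$ is at most

$$\frac{Q(z)-\gamma}{\min_{|m-z|\le2\sigma}Q(m)}\qquad\text{and}\qquad\Big(\frac{C_1\,\#\mathcal N}{J}\Big)^{1/2},$$

respectively. The function $Q$ is continuous, and $\#\mathcal N/J\le C\sigma$ by the law of large numbers. We can therefore fix $\sigma>0$ and $\kappa_0>0$ such that

$$\sum_{j\in\mathcal N}|\hat w_j|\le1-3\kappa_0.$$

*Step 4: the posttreatment periods.* For $\ell>0$, let the indices in the two posttreatment periods be $\ell(\mu_i-z+\sigma)$ and $\ell(\mu_i-z-\sigma)$. Define

$$\chi(\mu)=\frac{G(\ell(\mu-z+\sigma))-G(\ell(\mu-z-\sigma))}{\sup F-\inf F}\in[0,1].$$

Since $G$ increases from $\inf F$ to $\sup F$, we can fix $\ell$ so large that $\chi(z)\ge1-\kappa_0$, and $\chi(\mu)\le\kappa_0/K$ whenever $|\mu-z|\ge2\sigma$. Then

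$$\sum_j\hat w_j\chi(\mu_j)-\chi(z)\le(1-3\kappa_0)+\kappa_0-(1-\kappa_0)=-\kappa_0.\tag{15}$$

The left side equals $[B_{T_0+1}(\hat w)-B_{T_0+2}(\hat w)]/(\sup F-\inf F)$. This proves the bound with $\kappa=\kappa_0(\sup F-\inf F)/2$. If $J^2\log J/T_0\to0$, we may take $\xi=1/J$, and then every $(a,b)$ satisfies (5).

*Step 5: normal shocks.* In this case $G$ is the convolution of a bounded function with a normal density, so it extends to an entire function. Let $\mathcal O$ be an open neighbourhood of $(0,1)$. A finite signed measure on $\mathbb H$ that annihilates $\mu\mapsto G(\delta+\lambda\mu)$ for all $(\delta,\lambda)\in\mathcal O$ does so for all $(\delta,\lambda)$, by the identity theorem. It therefore annihilates $\chi$.

By the Hahn–Banach theorem, some finite linear combination $\tilde\chi$ of these functions, with $(\delta,\lambda)\in\mathcal O$, is within $\kappa_0/(2K+2)$ of $\chi$ on $\mathbb H$. Use these pairs $(\delta,\lambda)$ as the posttreatment coefficients. By (15) and $|\hat w|_1\le K$,

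$$\sum_j\hat w_j\tilde\chi(\mu_j)-\tilde\chi(z)\le-\kappa_0/2.$$

The left side is a fixed linear combination of the posttreatment $B_t(\hat w)$. Their largest absolute value is therefore bounded away from zero. ∎

**Proof of Theorem 1.** Under the tuning rule in (ii), $b\sqrt{T_0}/J=T_0^{1/6}\to\infty$. With $\eta$ deleted,

$$R=\frac1{\log\min(J,T_0)}+\big(J^{-1}+T_0^{-1/3}\big)^{4/(4+f)}\log\min(J,T_0)\to0.$$

So (i) implies (ii) by Theorem 2. Clearly (ii) implies (iii). If (i) fails, the link and design of Theorem 3 contradict (iii). ∎
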